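# The dip in the spectra of random networks: a Lifshitz law and an essential singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency spectrum of a sparse random network with many dead-end vertices has a delta peak at zero, surrounded by a dip. We determine the asymptotic shape of this dip for infinite uncorrelated networks with finite mean degree and some vertices of degree at least three. Whenever the nonzero eigenvalues have a finite inverse second moment, the fraction of eigenvalues in $(0,\varepsilon)$ is $\exp[-(\Delta+o(1))/\varepsilon]$ as $\varepsilon\to0$. The width $\Delta$ is half the area of a plane domain defined by the cavity equations at zero eigenvalue. At a nondegenerate continuous end point of this phase, $\Delta$ vanishes with an essential singularity. For the Erdős–Rényi graph of mean degree $c\uparrow e$ we obtain $\log(1/\Delta)\sim A_*(e-c)^{-1/6}$, with an explicit constant $A_*\approx12.10$.

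## I. Introduction

The spectrum of a sparse network departs from the semicircle in its tails and at its center. Dorogovtsev, Goltsev, Mendes and Samukhin [1] traced the tails to highly connected vertices, and the central anomaly to dead ends, that is, vertices of degree one. They found that dead ends produce a delta peak at zero and a dip around it. In their effective medium approximation the dip is a true gap. They regarded the dip as a general feature of random networks and compared it with a similar feature of binary alloys [2].

The peak is now understood. Its weight was predicted for classical random graphs by Bauer and Golinelli [3] and computed by Bordenave, Lelarge and Salez [4]. Much less is known about the dip. Coste and Salez [5] characterized the degree distributions for which the nonzero eigenvalues have a finite inverse second moment. For classical random graphs their condition is $c<e$. In this phase the fraction of eigenvalues in $(0,\varepsilon)$ is $o(\varepsilon^2)$, which is the best earlier upper bound known to us. In the other direction, the classical spectrum has a dense set of atoms [6], and for supercritical Galton–Watson trees of finite offspring mean the density is positive almost everywhere near zero [7]. These results give neither the shape of the dip nor its width.

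Here we find both, in the whole phase of Ref. [5], for every degree distribution of finite mean that is not confined to degrees $0,1,2$. The dip is a Lifshitz tail $e^{-\Delta/\varepsilon}$ in the middle of the spectrum, and we obtain $\Delta$ exactly. We then show that $\Delta$ vanishes faster than any power at a nondegenerate continuous transition.

Lifshitz tails of random graphs are known at the bottom of the Laplacian spectrum [8,9], where positivity of the operator is available. In our problem a monotone recursion takes its place. The small eigenvalues come from long chains, in keeping with Godsil's theorem that the path minimizes the least positive eigenvalue among nonsingular trees of a given size [10]. Each vertex of a chain, however, is loaded by random branches, and the optimal load varies along the chain.

We borrow three ideas. The symmetry identity in Lemma 1 comes from Ref. [4]. Counting states by von Neumann dimension follows Ref. [11]. The nonlinear diffusion term of Sec. VI, with its constant $\zeta(3)$, and its treatment by comparison appear in work on the series-parallel graph of Hambly and Jordan [13–16].

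## II. General approach

Throughout, $P(k)$ is a degree distribution with finite mean $\langle k\rangle$ and with $P(k)>0$ for some $k\ge3$. Put

$$Q(k)=\frac{(k+1)P(k+1)}{\langle k\rangle},\qquad \Phi(x)=\sum_kP(k)x^k,\qquad \varphi(x)=\sum_kQ(k)x^k .$$

The local limit of the uncorrelated network is a random tree. Its root $o$ has offspring law $P$, and all other vertices have offspring law $Q$. Its adjacency operator $A$ is almost surely essentially self-adjoint. The expected spectral measure $\mu$ at $o$ is symmetric, and it is the limiting eigenvalue distribution of the network (see Ref. [5], Sec. 1.2).

Let $z\in(0,1)$ solve $z+\varphi(z)=1$, and put $t=\varphi'(z)$. Consider two conditions.

**(A)** The function $\mathcal M(x)=\Phi(x)+(1-x)\Phi'(x)+\Phi(1-\varphi(x))-1$ attains its maximum over $[0,1]$ only at $z$.

**(B)** $t<1$.

By Theorem 2 of Ref. [5], $\int_{\lambda\neq0}\lambda^{-2}d\mu<\infty$ if and only if both conditions hold.

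Cutting an edge leaves two rooted *branches*. The branch of descendants of a vertex $v\ne o$ is a Galton–Watson tree with offspring law $Q$. We call a branch *of type $+$* if the spectral measure at its root has an atom at zero, and we write $1/u$ for the weight of that atom. Otherwise it is *of type $-$*, and we write $b$ for the integral of $\lambda^{-2}$ against that measure.

We use the following facts from Ref. [5], Eqs. (2.6), (2.7) and Lemma 7. Under (A), a branch has type $-$ with probability $z$, and then $b<\infty$ almost surely. A branch has type $+$ exactly when all its child branches have type $-$. Moreover,

$$u=1+\sum_{i}b_i,\qquad \frac1b=\sum_{j}\frac1{u_j}. \tag{1}$$

In such recursions, $i$ runs over the children of type $-$ and $j$ over those of type $+$.

Let $\nu_*$ be the law of $b$ restricted to type $-$, and $\chi_*$ the law of $u$ restricted to type $+$. Their masses are $z$ and $1-z$. For $s\ge0$ define

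$$B(s)=\int e^{sb}\,d\nu_*(b),\qquad w(s)=e^s\varphi'(B(s)),$$

allowing the value $+\infty$. The *width of the dip* is

$$\Delta=\tfrac12\,\mathrm{Area}\,\{(p,q)\in\mathbb R^2:\ w(p^2)\,w(q^2)<1\}. \tag{2}$$

**Theorem 1.** *Under (A) and (B), $0<\Delta\le\pi\log(1/t)$ and*

$$\lim_{\varepsilon\downarrow0}\ \varepsilon\log\mu\big((0,\varepsilon)\big)=-\Delta .$$

To describe the end of this phase, put

$$a=\varphi''(z),\qquad \kappa=3-2\varphi'''(z)/a^2 .$$

When $t=1$, the inequality $\kappa>0$ means that $\mathcal M$ has a nondegenerate quartic maximum at $z$. We write $P_n\to P$ for pointwise convergence together with convergence of the means.

**Theorem 2.** *Let $P_n\to P_c$, where every $P_n$ satisfies (A) and (B), while $P_c$ satisfies (A) and has $t=1$ and $\kappa=\kappa_c>0$. Then*

$$\lim_{n\to\infty}(1-t_n)^{1/6}\log\frac1{\Delta_n}=\ell:=\frac{\Gamma(1/6)^2}{\Gamma(1/3)}\left(\frac{\zeta(3)^2}{6\kappa_c}\right)^{1/6}.$$

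## III. The equations at zero eigenvalue

Let $\nu$ and $\chi$ be measures on $[0,\infty]$ of masses $z$ and $1-z$. Writing $\mathrm{Law}_\nu$ for the image of a product of copies of $\nu$, define

$$\mathsf S\nu=\sum_{k\ge0}Q(k)\,\mathrm{Law}_\nu(1+b_1+\dots+b_k),$$

$$\mathsf H\chi=\sum_{j\ge1}\frac{\varphi^{(j)}(z)}{j!}\,\mathrm{Law}_\chi\Big(\frac1{1/u_1+\dots+1/u_j}\Big).$$

These measures have masses $1-z$ and $z$. Both maps preserve the stochastic order $\preceq$. Both are weakly continuous, jointly in the measure and in $P$. Equation (1) reads $\chi_*=\mathsf S\nu_*$, $\nu_*=\mathsf H\chi_*$.

**Lemma 1.** *Assume (A).*

*(a) If $\nu$ has no mass at $\infty$ and $\nu\preceq\mathsf{HS}\nu$, then $\nu\preceq\nu_*$.*

*(b) The measures $(\mathsf{HS})^n(z\delta_0)$ increase to $\nu_*$.*

*(c) The measures $\nu_*$ and $\chi_*$ depend weakly continuously on $P$, among distributions satisfying (A).*

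*Proof.* Put $\langle\chi,\nu\rangle=\iint\frac{b}{u+b}\,d\chi(u)\,d\nu(b)$ and

$$\mathcal L(\nu)=\sum_k\frac{Q(k)}{k+1}\int\frac{b_0+\dots+b_k}{1+b_0+\dots+b_k}\,d\nu^{\otimes(k+1)} .$$

The functional $\mathcal L$ is continuous and strictly increasing on measures on $[0,\infty]$. If $\nu$ has no mass at $\infty$, symmetry in $b_0,\dots,b_k$ gives $\langle\mathsf S\nu,\nu\rangle=\mathcal L(\nu)$. If $\chi$ is carried by $(0,\infty)$, symmetry in $u_0,\dots,u_j$ gives

$$\langle\chi,\mathsf H\chi\rangle=\sum_{j\ge1}\frac{\varphi^{(j)}(z)}{j!}\frac{(1-z)^{j+1}}{j+1}=\int_z^1[\varphi(x)-\varphi(z)]\,dx=:\mathcal L_0 .$$

Thus every $\nu$ as in (a) has $\mathcal L(\nu)\le\mathcal L_0$, with equality if $\nu=\mathsf{HS}\nu$.

For (a), take the measure whose tail function is the maximum of those of $\nu$ and $\nu_*$. It satisfies the hypotheses of (a) and dominates $\nu_*$. By strict monotonicity of $\mathcal L$, it equals $\nu_*$.

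For (b), the increasing limit is a fixed point below $\nu_*$ with the same value of $\mathcal L$, so it equals $\nu_*$.

For (c), any subsequential limit dominates all the iterates in (b) for the limiting distribution. Hence it dominates $\nu_*$. It also has $\mathcal L=\mathcal L_0$ by continuity, so it equals $\nu_*$. ∎

**Lemma 2.** *Assume (A) and (B). Let $0<\delta<1-z$ and $M\ge1$ satisfy $\varphi'(z+\delta)\le(1+t)/2$ and $\chi_*((M,\infty))\le\delta$. Then $w(s)<1$ for $s=(1-t)\delta/(8M)$.*

*Proof.* The quantity $(\sum1/u_j)^{-1}$ is at most $\min u_j$. Hence, for $\chi\preceq\chi_*$ and $x\ge M$,

$$\mathsf H\chi((x,\infty))\le\varphi\big(z+\chi((x,\infty))\big)-\varphi(z)\le\chi((x,\infty)).$$

Let $D_n$ be the integral of $e^{sb}-1$ against the $n$th iterate in Lemma 1(b). Integrating the tails against $se^{sx}dx$ gives

$$D_{n+1}\le e^{sM}-1+e^s\varphi(z+D_n)-\varphi(z).$$

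If $D_n\le\delta$, the right side is at most $4sM+(1+t)\delta/2=\delta$. Since $D_0=0$, we get $B(s)\le z+\delta$ and $w(s)\le e^s(1+t)/2<1$. ∎

Such $\delta$ and $M$ always exist. So $w$ is finite near zero and continuous there, with $w(0)=t$. For $x\geq 0$ define

$$\sigma(x)=\sup\{s\ge0:\ w(s)\,w(sx^2)<1\}.$$

This function is positive and nonincreasing, and $\sigma(1/x)=x^2\sigma(x)$. These properties make it continuous on $(0,\infty)$. It is continuous at $0$ because $w$ is. Substituting $q=xp$ in Eq. (2), we find

$$\Delta=\int_0^\infty\sigma(x)\,dx=2\int_0^1\sigma(x)\,dx. \tag{3}$$

Since $w(s)\ge te^s$, the domain in Eq. (2) lies in a disk of area $2\pi\log(1/t)$. This gives $\Delta\le\pi\log(1/t)$. We also have, with $\delta$ and $M$ as in Lemma 2,

$$\frac{(1-t)\delta}{4M}\ \le\ \Delta\ \le\ \frac{2}{t^2a\int u\,d\chi_*}. \tag{4}$$

The left inequality follows from Lemma 2 and $\Delta\ge2\sigma(1)$. For the right one, use $\Delta\le2\sigma(0)$ and note that $s<\sigma(0)$ implies

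$$1/t>\varphi'(B(s))\ge as\int b\,d\nu_*\ge ast\int u\,d\chi_* .$$

## IV. Upper bound on the number of small eigenvalues

In this section and the next we assume (A) and (B). Fix $\vartheta\in(0,1)$ and $K\ge1$, and put

$$J(x)=\vartheta\int_0^x\sigma,\qquad s_0=J'(0),\qquad B_0=B(s_0).$$

The function $J$ is increasing and concave, hence subadditive. The symmetry of $\sigma$ gives $J(x)+J(1/x)=J(\infty)$, and shows that both $J'(x)$ and $x^2J'(x)$ are at most $s_0$. Since $e^{-s}w(s)$ is nondecreasing,

$$r:=\sup_{x\le K}w\big(J'(x)\big)\,w\big(x^2J'(x)\big)\le e^{-(1-\vartheta)\sigma(K)}<1. \tag{5}$$

Since $w$ is finite at some point beyond $s_0$, the radius of convergence of $\varphi$ exceeds $B_0$.

For $0<\varepsilon<1$, consider the following capped form of the resolvent recursion:

$$\begin{aligned}x_v&=\varepsilon+\sum_ix_i&&\text{for type }+,\\ \frac1{x_v}&=\max\Big\{\frac1K,\ \sum_j\frac1{x_j}-\varepsilon-\sum_ix_i\Big\}&&\text{for type }-.\end{aligned} \tag{6}$$

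The output $x_v$ is nondecreasing in every input. Start from $x=0$ on the vertices of type $-$, and apply the two lines alternately. The iterates increase to a solution, which assigns a number $x$ to every branch.

**Lemma 3.** *For a Galton–Watson branch, $\mathbb E\,e^{J(x)/\varepsilon}$ stays bounded as $\varepsilon\to0$.*

*Proof.* In this proof we write $x=\varepsilon b$ for type $-$ and $x=\varepsilon u$ for type $+$. Put $E(b)=e^{J(\varepsilon b)/\varepsilon}$. This function is submultiplicative, and $1\le E(b)\le e^{s_0b}$.

If $x>x'$ and $1/x\ge1/x'-m$, then $J(x)-J(x')=J(1/x')-J(1/x)\le J(m)$. So the two lines of Eq. (6) give

$$E(u)\le e^{s_0}\prod_iE(b_i),\qquad E(b)\le e^{s_0}E(u_j)\prod_iE(b_i), \tag{7}$$

where $j$ is any one child of type $+$.

Let $\nu_n$ be the law of $b$ after $n$ rounds, restricted to type $-$. Fix a small $\delta>0$, and then choose $M$ with $\int_{u\ge M/2}e^{s_0u}d\chi_*\le\delta^2$. Below, constants $C$ do not depend on $\delta$ or $M$. We claim that, for all small $\varepsilon$ and all $n$,

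$$\int_{b>M}E\,d\nu_n\le\delta. \tag{8}$$

*Consequences of Eq. (8).* Take any sequence of pairs $(\varepsilon,n)$, with $\varepsilon\to0$, along which Eq. (8) holds. The measures $\nu_n$ are then tight on $[0,\infty)$. If $\nu$ is a subsequential limit, then $\nu_{n+1}\to\mathsf{HS}\nu$ along the same subsequence. Hence $\nu\preceq\mathsf{HS}\nu$, and Lemma 1(a) gives $\nu\preceq\nu_*$. Therefore

$$\int_{b\le M}e^{sb}d\nu_n\le B(s)+o(1)\ \text{ uniformly in }0\le s\le s_0,\qquad \int E\,d\nu_n\le B_0+2\delta \tag{9}$$

for small $\varepsilon$.

Next consider the $E$-weighted mass of branches of type $+$. Those with $u>M/2$ and all $b_i\le M$ have weight at most $\delta^2+o(1)$, by $\nu\preceq\nu_*$ and the choice of $M$. Here Eq. (9) dominates the sum over degrees. Those with some $b_i>M$ have weight at most $C\delta$, by Eqs. (7)–(9).

*The next round.* We bound $\int_{b>M}E\,d\nu_{n+1}$ along the same sequence. Let the root have $k$ children. There are four cases.

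(i) *There are $l\ge1$ children of type $+$ with $u\le M/2$.* Since $b_i\le K/\varepsilon$, the event $b>M$ forces $l\le C_M\varepsilon k$, where $C_M=M(K+1)$. Apply Eq. (7) with one of these children, and insert the factor $\delta^{\,l-C_M\varepsilon k}\ge1$. The contribution is at most

$$e^{s_0(M+1)}\sum_{k\ge1/(C_M\varepsilon)}Q(k)\big[\delta^{-C_M\varepsilon}(B_0+C\delta)\big]^k .$$

For small $\delta$ this is bounded by the tail of a convergent series, so it is $o(1)$.

(ii) *There are at least two children of type $+$, all with $u>M/2$.* By Eq. (7), the contribution is at most $C\delta^2$.

(iii) *There is exactly one child of type $+$, it has $u>M/2$, and all its children have $b_i\le M$.* The contribution is again at most $C\delta^2$.

(iv) *There is exactly one child of type $+$, and one of its children has value $b_0>M$.* We sum over the choice of this grandchild, and put $x_0=\varepsilon b_0\le K$. Let $m-1$ be the sum of the values $b_i$ of its siblings. Let $m'-1$ be the corresponding sum for the siblings of its parent.

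By the argument for Eq. (7), $E(b)/E(b_0)$ is at most $e^{2s_0}$ times the product of $E(b_i)$ over all these siblings. Configurations with a sibling value above $M$ therefore contribute at most $C\delta$ to the integral of this ratio. The same bound makes the sums over the two degrees converge uniformly.

For fixed degrees and sibling values at most $M$, Eq. (6) gives

$$x\le x_0+\varepsilon(m+x_0^2m')+O(\varepsilon^2).$$

By concavity, $E(b)/E(b_0)\le\exp[J'(x_0)(m+x_0^2m')+O(\varepsilon)]$. Now sum over each of the two degrees with weights $kQ(k)$. By Eqs. (9) and (5), the result is at most $r+o(1)$, uniformly in $x_0$. So case (iv) contributes at most $\delta(r+C\delta+o(1))$.

The total is at most $r\delta+C\delta^2+o(1)$, which is less than $\delta$ if $\delta$ was chosen small enough.

Equation (8) holds for $n=0$. If it failed for arbitrarily small $\varepsilon$, the rounds just before the first failures would contradict the bound we have obtained. This proves Eq. (8). It follows that the second bound in Eq. (9) holds for all small $\varepsilon$ and all $n$. The lemma follows by monotone convergence and the first inequality in Eq. (7). ∎

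Call an edge of the full tree *bad* if the numbers $x,x'$ of its two branches satisfy $J(x)+J(x')\ge J(K)$. An edge that is not bad has $x,x'<K$. It also has $xx'<1$, because $J(x)+J(1/x)=J(\infty)$.

**Lemma 4.** $\mu(\{0<|\lambda|<\varepsilon\})\le2\,\mathbb P(o\text{ lies on a bad edge})$.

*Proof.* Fix $k_0\ge1$. Let $\mathcal D$ consist of the endpoints of bad edges, the vertices of degree above $k_0$, and the neighbors of those vertices. We first show the following. If $f$ lies in the spectral subspace of $A$ for $\{0<|\lambda|<\varepsilon\}$, and both $f$ and $Af$ vanish on $\mathcal D$, then $f=0$.

We may assume that the tree has an edge $\{v_0,v_0'\}$. Orient the tree away from it, so that every vertex has a branch and a type. Delete all vertices of type $-$ in $\mathcal D$. Delete also $v_0$ or $v_0'$ if it is in $\mathcal D$. The remaining forest $F$ has degrees at most $k_0$, since a surviving vertex of larger original degree has type $+$ and has lost all its children.

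Let $F_n$ be obtained from $F$ by removing the vertices of type $-$ at depth at least $n$ in the tree, together with all their descendants. This forest is finite. Each of its vertices of type $-$ keeps all its children of type $+$.

For $0<\lambda\le\varepsilon$, compute $T_v=(\lambda-\sum T_{v'})^{-1}$ from the bottom of $F_n$, summing over the surviving children $v'$. At a surviving vertex the cap in Eq. (6) is inactive. Induction therefore gives

$$0<1/T_v\le x_v\ \text{ for type }+,\qquad 0<-T_v\le x_v\ \text{ for type }-.$$

Gaussian elimination expresses $\det(\lambda-A_{F_n})$ as $\prod_v T_v^{-1}$, multiplied by $1-T_{v_0}T_{v_0'}$ if both these vertices survive. In that case their edge is not bad, so $x_{v_0}x_{v_0'}<1$. Then $T_{v_0}T_{v_0'}\neq1$ for every combination of types.

Thus $F_n$ has no eigenvalue with $0<|\lambda|\le\varepsilon$. By strong convergence, $\|A_F^2g\|\ge\varepsilon\|A_Fg\|$ for every $g\in\ell^2$. For our vector $f$ we have $A_Ff=Af$ and $\|A_F^2f\|\le\|A^2f\|$. But $\|A^2f\|<\varepsilon\|Af\|$ unless $f=0$. This proves the assertion.

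The tree is unimodular. Hence the bounded operators that depend equivariantly on it form a von Neumann algebra with the finite trace $X\mapsto\mathbb E\langle\delta_o,X\delta_o\rangle$ (Ref. [12], Sec. 5). Let $\Pi$ be the projection on the spectral subspace above. We have shown that $\Pi$ is the join of the support projections of $1_{\mathcal D}\Pi$ and $1_{\mathcal D}A\Pi$.

Support and range projections have equal trace, so each of these two has trace at most $\mathbb P(o\in\mathcal D)$. The trace of $\Pi$ is therefore at most $2\mathbb P(o\in\mathcal D)$. Let $k_0\to\infty$. ∎

The expected number of bad edges at $o$ equals $\langle k\rangle\,\mathbb P(J(x)+J(x')\ge J(K))$, where $x,x'$ come from independent branches. By Lemma 3 this is $O(e^{-J(K)/\varepsilon})$. Letting $\vartheta\uparrow1$ and $K\to\infty$, we obtain

$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\log\mu((0,\varepsilon))\le-\Delta. \tag{10}$$

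## V. Chains and the lower bound

Fix a large $M$. A *chain* is a path $v_1,\dots,v_{2n}$ such that at most $M$ branches hang from each $v_i$, all of type $-$ and with $b\le M$. The *mass* $m_i$ is one plus the sum of these values $b$. Let $\mathbf m=\mathrm{diag}(m_i)$, let $A_0$ be the adjacency matrix of the path, and let $\lambda_1$ be the least positive root of $\det(\lambda\mathbf m-A_0)$.

*A chain carries spectral weight.* Fix $\delta>0$. Let $\mu_v$ be the spectral measure of the full tree at $v$, and put

$$Z(v)=\int_{0<|\lambda|<(1+\delta)\varepsilon}\lambda^{-4}d\mu_v .$$

We claim that, for small $\varepsilon$, every chain with $\lambda_1\le\varepsilon$ has

$$\sum_iZ(v_i)\ge1. \tag{11}$$

By the Schur formula, the resolvent at $i\eta$, compressed to the chain, is $(i\eta\,\mathbf m_\eta-A_0)^{-1}$. Here $\mathbf m_\eta$ is defined like $\mathbf m$, with $(\lambda^2+\eta^2)^{-1}$ in place of $\lambda^{-2}$. Thus $\mathbf m_\eta\uparrow\mathbf m$ as $\eta\downarrow0$.

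Take a real vector $\psi$ with $A_0\psi=\lambda_1\mathbf m\psi$ and $\langle\psi,\mathbf m\psi\rangle=1$. The spectral measure $\mu_\phi$ of the vector $\phi=\mathbf m\psi$ satisfies

$$\int\frac{d\mu_\phi}{\lambda^2+\eta^2}=\big\langle\phi,(A_0\mathbf m_\eta^{-1}A_0+\eta^2\mathbf m_\eta)^{-1}\phi\big\rangle\le\frac1{\lambda_1^2+(1-o(1))\eta^2}.$$

The middle expression tends to $\lambda_1^{-2}$, so $\int\lambda^{-2}d\mu_\phi=\lambda_1^{-2}$. Subtracting, dividing by $\eta^2$ and letting $\eta\downarrow0$ gives $\int\lambda^{-4}d\mu_\phi\ge\lambda_1^{-4}$. The region $|\lambda|\ge(1+\delta)\lambda_1$ contributes at most $(1+\delta)^{-2}\lambda_1^{-4}$ to this integral.

Finally, $\mu_\phi\le\|\phi\|^2\sum_i\mu_{v_i}$, and $\|\phi\|=\|A_0\psi\|/\lambda_1\le2/\lambda_1$. Therefore $\sum_iZ(v_i)\ge[1-(1+\delta)^{-2}]/(4\lambda_1^2)$, which proves Eq. (11).

*Chains overlap little.* Cut an edge of a chain, and consider the branch containing its last $l$ vertices. By Eq. (1), this branch has type $+$ for odd $l$. For even $l$ it has type $-$ and $b\ge l/2$.

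So if two chains meet, the second leaves the first only through end segments of at most $2M$ vertices. All these vertices have degree at most $M+2$. A path is determined by its endpoints, so at most $C_Mn^2$ chains with $2n$ vertices pass through any vertex.

Let $\mathcal N_n$ be the expected number of chains with $2n$ vertices, $v_1=o$ and $\lambda_1\le\varepsilon$. Equation (11) and the mass transport principle [12] give

$$\mathcal N_n\le C_Mn^2\,\mathbb EZ(o). \tag{12}$$

*Counting chains.* Put

$$\omega=\sum_{k\le M}(k+1)Q(k+1)\,\mathrm{Law}_{\nu_*|_{[0,M]}}(1+b_1+\dots+b_k).$$

By the branching property, the expected number of chains from $o$ whose interior masses lie in a set $S$ is $c_M\,\omega^{\otimes(2n-2)}(S)$, with $c_M>0$. The function $w_M(s)=\int e^{sm}d\omega$ increases to $w(s)$ as $M\to\infty$. Hence the solution $s=\sigma_M(x)$ of $w_M(s)w_M(sx^2)=1$ decreases to $\sigma(x)$.

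Starting from $x_0=0$, read consecutive pairs of masses $(m,m')$ through the recursion

$$\frac1{x_{l+1}}=\frac1{x_l+\varepsilon m}-\varepsilon m'. \tag{13}$$

Fix $K$. While $x_l<K$, draw the next pair from the probability measure

$$e^{\sigma_M(x_l)(m+x_l^2m')}\,d\omega(m)\,d\omega(m').$$

For small $\varepsilon$, the increments satisfy $x_{l+1}-x_l=\varepsilon(m+x_l^2m')+O(\varepsilon^2)$ and are at least $\varepsilon$. So $K$ is reached within $K/\varepsilon+1$ steps. The product of the exponential factors is then $\exp[\varepsilon^{-1}(\int_0^K\sigma_M+o(1))]$, uniformly over outcomes.

Some stopping time $l$ has probability at least $\varepsilon/(2K)$. The mass sequences that stop at this time therefore have $\omega^{\otimes2l}$-measure at least $\exp[-\varepsilon^{-1}(\int_0^K\sigma_M+o(1))]$.

Append $\lceil1/(K\varepsilon)\rceil$ arbitrary pairs. Each lowers $1/x$ by at least $\varepsilon$, so $1/x$ becomes nonpositive at some step. Add one more arbitrary pair at each end of the path.

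The resulting chain has $\lambda_1\le\varepsilon$. To see this, replace $\varepsilon$ by $\lambda$ in Eq. (13). The numbers $x_l+\lambda m$ and $-1/x_{l+1}$ are the pivots of $\lambda\mathbf m-A_0$ on the subpath being read. All $x_l$ with $l\ge1$ are positive for small $\lambda$. By continuity, a pivot vanishes at some $\lambda\le\varepsilon$. Hence a subpath made of whole pairs has least positive root at most $\varepsilon$.

Now $1/\lambda_1=\|\mathbf m^{1/2}A_0^{-1}\mathbf m^{1/2}\|$. For $i\le j$, the entry $(A_0^{-1})_{ij}$ is $(-1)^{(j-i-1)/2}$ if $i$ is odd and $j$ is even, and is zero otherwise. So the matrix for the subpath is a principal submatrix of the matrix for the chain, and $\lambda_1\le\varepsilon$ follows.

We have found $n=O(1/\varepsilon)$ with

$$\varepsilon\log\mathcal N_n\ge-\int_0^K\sigma_M-\frac2K\log\frac1{w_M(0)}-o(1).$$

Use Eq. (12), let $M\to\infty$, and then let $K\to\infty$. This gives $\mathbb EZ(o)\ge e^{-(\Delta+o(1))/\varepsilon}$. By Eq. (10), the region $|\lambda|<\varepsilon/2$ contributes at most $e^{-(2\Delta-o(1))/\varepsilon}$ to $\mathbb EZ(o)$. On the rest, $\lambda^{-4}\le16\varepsilon^{-4}$. Therefore

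$$\mu\big((0,(1+\delta)\varepsilon)\big)\ge e^{-(\Delta+o(1))/\varepsilon}.$$

Since $\delta$ is arbitrary, Theorem 1 is proved. ∎

## VI. Closing of the dip

We now take $P=P_n$ as in Theorem 2, with $n$ large, and omit the index. All constants are uniform in $n$. In view of Eq. (4), we must locate the upper end of the distribution of $\log u$.

For a measure $\chi$ of mass $1-z$, write $f(y)=\chi((e^y,\infty])$. Let $\mathcal Tf$ be the corresponding tail function of $\mathsf{SH}\chi$. Let $\mathcal T_0f$ be the same function with the summand $1$ in $\mathsf S$ omitted. Then $\mathcal Tf(y)=\mathcal T_0f(\log(e^y-1))$ for $y>0$. The tail function of $\chi_*$ is denoted by $f_*$.

**Lemma 5.** *Fix $C_0$. Let $\xi>0$ be small, with $1-t\le C_0\xi^6$, and let $0\le\Lambda\le C_0$. Put $R=\log^2\xi$ and $\mathcal E=\Lambda^2\xi^{10}+\xi^{20}$. Suppose that on $[y-2R,y+2R]$ the function $f$ is at most $\Lambda\xi^3$ and has Lipschitz constant at most $\Lambda\xi^4$. Put*

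$$I_\pm=\iint_\Omega f'(y\pm r_1)f'(y\pm r_2)\,dr_1dr_2,\qquad\Omega=\{r\in(0,R)^2:e^{-r_1}+e^{-r_2}>1\}.$$

*Then, for $|y'-y|\le e^{-R/2}$,*

$$\mathcal T_0f(y')=t^2f(y)-\frac{\kappa a^2}6f(y)^3+\frac a2(I_--I_+)+O(\mathcal E). \tag{14}$$

*If also $|f''|\le\Lambda\xi^5$ and $|f'''|\le\Lambda\xi^6$ on that interval, then*

$$I_--I_+=4\zeta(3)\,|f'(y)|\,f''(y)+O(\mathcal E). \tag{15}$$

*Proof.* Put $\theta=\Lambda R\xi^4$. The mass of $\chi$ in the logarithmic window is $O(\theta)$. Each of $\Lambda\xi^3\theta^2$, $\theta^3$, $(1-t)\theta^2$, $(1-t)f(y)^2$ and $f(y)^4$ is $O(\mathcal E)$.

Terms with more than $R$ variables contribute $O(\xi^{20})$. In $\mathsf S$, their mass is at most $z^R$. In $\mathsf H$, the coefficients are at most $(1-z)^{-j}$, and in the events considered every variable lies in a set of mass at most $\Lambda\xi^3$.

*The map $\mathsf H$.* Let $g$ be the tail function of $\mathsf H\chi$, and let $|y''-y|\le2e^{-R/2}$. Configurations with all $u_j>e^{y''}$ have mass $\varphi(z+f(y''))-\varphi(z)$. To get $g(y'')$ we subtract those among them with $\sum1/u_j\ge e^{-y''}$.

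Call $u_j$ *near* if $\log u_j\le y''+R$. The other variables add at most $Re^{-R}e^{-y''}$ to the sum. If only one variable is near, its logarithm must be within $2Re^{-R}$ of $y''$, which has negligible mass. Two near variables give $\frac a2I_++O(\xi^{20})$ when $j=2$. At least two near variables with $j\ge3$ give $O(\Lambda\xi^3\theta^2)$. Thus

$$g(y'')=\varphi(z+f(y))-\varphi(z)-\frac a2I_++O(\mathcal E). \tag{16}$$

Moreover, on $(e^{y'-R},e^{y'}]$ the measure $\mathsf H\chi$ equals $t\chi$ plus a remainder of mass $O(\Lambda\xi^3\theta+\xi^{20})$. Indeed, a term with $2\le j\le R$ requires the smallest variable to lie in $(e^{y'-R},Re^{y'}]$ and the others to be at least as large.

*The map $\mathsf S$.* Configurations with some $b_i>e^{y'}$ have mass $\varphi(z)-\varphi(z-g(y'))$. Among the remaining ones we count those with $\sum b_i>e^{y'}$. Now call $b_i$ *near* if $b_i>e^{y'-R}$.

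A single near variable must have its logarithm within $2Re^{-R}$ of $y'$. This has mass $O(\mathcal E)$, by Eq. (16) at the two ends of that interval. Exactly two near variables give $\frac a2I_-+O(\mathcal E)$, by the preceding paragraph. Three or more give $O(\mathcal E)$. Hence

$$\mathcal T_0f(y')=\varphi(z)-\varphi(z-g(y'))+\frac a2I_-+O(\mathcal E).$$

Insert Eq. (16) and expand. The quadratic term is $\frac a2(t-t^2)f^2=O(\mathcal E)$. The cubic coefficient is $\varphi'''(z)/3-a^2/2+O(1-t)$. This gives Eq. (14).

Equation (15) follows from Taylor's formula, since the moments of $\Omega$ are bounded uniformly in $R$ and

$$\iint_\Omega r_1\,dr_1dr_2=-\int_0^\infty r\log(1-e^{-r})\,dr+O(\xi^{20})=\zeta(3)+O(\xi^{20}).\qquad∎$$

*The limiting profile.* Put $h=(1-t)^{1/6}$. For $f(y)=a^{-1}h^3V(hy)$, Lemma 5 leads to the equation

$$2\zeta(3)|V'|V''=2V+\kappa_cV^3/6. \tag{17}$$

Given a positive function $v$, define $V(s)$ by $s=\int_V^\infty dq/v(q)$. Then $V'=-v(V)$ and $|V'|V''=(v^3)'(V)/3$. Equation (17) corresponds to

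$$v_0(q)^3=\frac3{2\zeta(3)}\Big(q^2+\frac{\kappa_cq^4}{24}\Big).$$

This profile reaches zero at $s=\int_0^\infty dq/v_0(q)$. That number is the constant $\ell$ of Theorem 2, because

$$\int_0^\infty(r^2+r^4)^{-1/3}dr=\frac{\Gamma(1/6)^2}{2\Gamma(1/3)}.$$

We compare $f_*$ with two perturbed profiles. Fix a small $\delta>0$ and set

$$v_+^3=\frac{3(1-\delta)}{2\zeta(3)}\Big(\frac{q^{5/2}}{\delta+q^{1/2}}+\frac{\kappa_cq^4}{24}\Big),\qquad v_-^3=(1+\delta)v_0^3+\delta(1+q).$$

The corresponding functions $V_\pm$ reach zero at points $\ell_\pm$, which tend to $\ell$ as $\delta\to0$. Extend both functions by zero. Differentiation gives

$$2\zeta(3)|V_+'|V_+''\le(1-\delta)\big(2V_++\kappa_cV_+^3/6\big), \tag{18}$$

$$2\zeta(3)|V_-'|V_-''\ge(1+\delta)\big(2V_-+\kappa_cV_-^3/6\big)+\delta/2\quad\text{on }(0,\ell_-). \tag{19}$$

Constants may now depend on $\delta$. Near $s=0$ we have $V_\pm\asymp s^{-3}$ and $|V_\pm^{(j)}|\le Cs^{-3-j}$ for $j\le3$. Near $\ell_+$, the function $V_+^{1/6}$ is the positive part of a smooth function with nonzero slope. The function $V_-$ has a smooth decreasing continuation to negative values beyond $\ell_-$.

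*Upper comparison.* For $y_1\ge0$, let $\bar f=1-z$ on $(-\infty,y_1]$, and let

$$\bar f(y_1+x)=\min\{1-z,\ a^{-1}h^3V_+(hx)+h^7\},\qquad x>0.$$

The term $h^7$ represents mass at infinity. We claim that $\mathcal T\bar f\le\bar f$ for $x\ge Y$, where $Y$ is a large constant independent of $n$ and $y_1$. Wherever Lemma 5 applies, Eq. (18) and $\kappa\to\kappa_c$ give

$$\mathcal T\bar f-\bar f\le-c_1h^9(V_++V_+^3)-h^{13}+O(\mathcal E),$$

with $c_1>0$. There are two ranges.

- For $Y\le x\le\ell_+/(2h)$, take $\xi=1/x$ and $\Lambda=C$. The negative terms have size at least a constant times $x^{-9}$, while $\mathcal E=O(x^{-10})$.
- For $x\ge\ell_+/(2h)$, take $\xi=h$ and $\Lambda=C[(\ell_+-hx)_++hR]^3$. Then $\mathcal E=O(h^{10}V_++h^{15})$.

In both ranges the passage from $\mathcal T$ to $\mathcal T_0$ shifts the argument by less than $e^{-R/2}$. The claim follows.

By Lemma 1(c), the measures $\chi_*$ are tight as $n\to\infty$. For $x\le Y$, the value $\bar f(y_1+x)$ is at least a constant times $Y^{-3}$. So we can fix $y_1$, independently of large $n$, such that $f_*\le\bar f$ on $(-\infty,y_1+Y]$.

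The tail functions of $\mathsf S(\mathsf{HS})^j(z\delta_0)$ increase to $f_*$, so they lie below $\bar f$ on that half-line. By the claim and induction on $j$, they lie below $\bar f$ everywhere. Hence

$$f_*(y_1+\ell_+/h)\le h^7 .$$

For large $n$, Lemma 2 therefore applies with $h^7$ in place of its parameter $\delta$ and with $M=e^{y_1+\ell_+/h}$. Equation (4) gives

$$\limsup\ h\log(1/\Delta)\le\ell_+. \tag{20}$$

*Lower comparison.* For a large constant $Y$, let $\underline f=1-z$ on $(-\infty,-Y]$, and let

$$\underline f(x-Y)=\min\{1-z,\ a^{-1}h^3V_-(hx)\},\qquad x>0.$$

We claim that $\underline f\le\mathcal T\underline f$ everywhere. For $x<Y$ the right side is $1-z$. For $x\ge\ell_-/h$ the left side is zero.

In between, use $\mathcal T\ge\mathcal T_0$ and Eq. (14) with $\xi=1/x$ and $\Lambda=C$. Replacing $V_-$ by its smooth continuation leaves $I_-$ unchanged and can only increase $I_+$. So Eq. (15) holds as a lower bound. By Eq. (19), there is $c_2>0$ with

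$$\mathcal T\underline f-\underline f\ge c_2h^9(1+V_-^3)-O(x^{-10}).$$

The first term is at least a constant times $x^{-9}$, so the claim holds for large $Y$.

Let $\underline\chi$ have tail function $\underline f$. The measure $\mathsf H\underline\chi$ satisfies the hypotheses of Lemma 1(a). Therefore $\underline\chi\preceq\mathsf{SH}\underline\chi\preceq\chi_*$, and

$$\int u\,d\chi_*\ge c_3h^3e^{(\ell_--\delta)/h}$$

for some $c_3>0$. Equation (4) gives $\liminf h\log(1/\Delta)\ge\ell_--\delta$. Combining this with Eq. (20) and letting $\delta\to0$ proves Theorem 2. ∎

## VII. Analysis of spectra

*Classical random graphs.* For the Poisson distribution of mean $c$, the parameter $t$ solves $te^t=c$. Condition (A) holds for $c\le e$ [5], so Theorem 1 applies for all $0<c<e$. At $c=e$ we have $\kappa_c=1$, and $1-t\sim(e-c)/(2e)$ as $c\uparrow e$. Theorem 2 gives

$$\Delta(c)=\exp\Big[-\frac{A_*+o(1)}{(e-c)^{1/6}}\Big],\qquad A_*=\frac{\Gamma(1/6)^2}{\Gamma(1/3)}\Big(\frac{e\,\zeta(3)^2}3\Big)^{1/6}\approx12.10 .$$

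*Dead-end vertices.* Enough dead ends produce a dip, whatever the other degrees are. Suppose that

$$q=P(1)/\langle k\rangle>1-3^{-1/3}\approx0.307 .$$

The map $1-\varphi$ sends $[0,1]$ into $[0,1-q]$. On the latter interval, $\varphi'\le\max_kk(1-q)^k<1$. So (B) holds, and $z$ is the only fixed point of the second iterate of this map. Every maximizer of $\mathcal M$ is such a fixed point (Ref. [5], Eq. (1.17)). Hence (A) holds too, and Theorem 1 applies.

*Scale-free networks.* The theorems need no moment beyond the mean, so they allow $P(k)\sim k^{-\gamma}$ with any $\gamma>2$. Hubs produce a power-law tail at large eigenvalues [1]. Under (A) and (B), they produce no power law inside the dip.

*The effective medium gap.* Theorem 1 and Theorem 2 of Ref. [5] leave two possibilities for every distribution considered here. Either $\int_{\lambda\ne0}\lambda^{-2}d\mu$ diverges, or $\mu((0,\varepsilon))=e^{-(\Delta+o(1))/\varepsilon}$ with $0<\Delta<\infty$. A true gap never occurs, and neither does a law $\mu((0,\varepsilon))\asymp\varepsilon^\alpha$ with $\alpha>2$.

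## VIII. Conclusions

For uncorrelated networks satisfying (A) and (B), the dip around the central peak is a Lifshitz tail. Its exponential rate is attained by long chains loaded with branches that have no zero-mode weight at their roots, and it is given by the area formula (2). At a continuous transition with $\kappa_c>0$, the width of the dip vanishes with an essential singularity whose exponent $1/6$ does not depend on the degree distribution.

These results concern the adjacency matrix in the limit of infinite size. They suggest that a classical random graph with $N$ vertices and $c<e$ has least positive eigenvalue close to $\Delta/\log N$, but we have not proved this. Correlated networks and the transition matrix also remain to be treated.
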